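# A short convergence proof for semismooth support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Munson solve the two-norm soft-margin support vector machine by applying a damped Newton method to a Fischer-Burmeister reformulation of its dual optimality conditions. They prove that, when both classes are nonempty, the method converges from every starting point at a Q-quadratic rate. This paper gives a short, self-contained proof of their theorem under the same hypotheses. A weighted sum over the two classes shows that the inverses of the Newton matrices are bounded uniformly on the whole space. One inequality for vectors in the plane then controls both the linesearch and the Newton error. No semismooth calculus, general convergence theorem, coercivity argument or matrix update formula is needed. The proof also shows that the residual decreases by a fixed factor, depending on the data and the linesearch parameter, at every iteration.

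## 1. Introduction

A support vector machine classifies observations by means of a surface fitted to samples from two populations. When misclassification is penalized in the two-norm, the dual problem is a strongly convex quadratic program with nonnegative variables and one equality constraint. Ferris and Munson [6] rewrote its optimality conditions with the Fischer-Burmeister function [7] and applied the damped Newton method of De Luca, Facchinei and Kanzow [4]. Their main result [6, Corollary 1] states that, if both samples are nonempty, the method converges from any starting point and does so Q-quadratically.

The goal of this paper is a simpler proof of that result. The proof in [6] establishes nonsingularity of each Newton matrix through repeated use of the Sherman-Morrison-Woodbury identity. A separate argument with normalized unbounded sequences shows that the residual is coercive. These facts are then combined with three theorems from the literature, concerning the generalized Jacobian, the regularity of the reformulation, and accumulation points of the general method.

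The proof given here replaces both arguments by one stronger fact that is easier to establish: the inverses of all Newton matrices, at all points, have a common bound. The residual then decreases geometrically and the steps are summable, so level sets and accumulation points never have to be considered. The two Taylor estimates that are needed both come from the inequality $2st\le s^2+t^2$. Nothing is imported beyond elementary calculus and linear algebra.

Several ingredients are known. The observation that having two classes prevents the multiplier column of the Newton matrix from vanishing is [6, Proposition 2], and Proposition 1(b) below is a uniform version of it. The sign argument for nonsingularity is standard for Fischer-Burmeister systems; see [5, 7]. Bounding inverses over a compact family of diagonal scalings is familiar from P-matrix complementarity problems [3]. The matrix of the present problem has a zero diagonal entry, so a suitable compact family must first be found. The conclusions of Proposition 3 follow from the known Lipschitz continuity of the merit gradient [2] and strong semismoothness of the Fischer-Burmeister function [8], but they are derived here directly. Deducing geometric convergence and existence of a minimizer from a gradient inequality is Polyak's argument [11], and the proof that unit steps are eventually accepted follows the usual pattern [4, 10].

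Later work on related methods concerns different iterations. Liao-McPherson, Huang and Kolmanovsky [9] obtain global linear convergence for regular convex quadratic programs with a smoothed Fischer-Burmeister function. In [10], nonsingularity is secured by a proximal term. Yin and Li [12] apply a semismooth Newton method to the primal support vector problem, and Alphonse et al. [1] prove global rates for a regularized semismooth Newton method. The author knows of no proof of the Ferris-Munson theorem other than the one in [6].

Section 2 states the problem and the two properties of it that are used. Section 3 describes the algorithm and proves the theorem. Section 4 records some consequences for the implementation in [6].

## 2. Support vector machines

Let the rows of $A\in\mathbb R^{m\times f}$ be the observations, let $D$ be the diagonal matrix of their labels $\pm1$, and let $e$ be the vector of ones. For a parameter $\nu>0$, the soft-margin problem is

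$$
\min_{w,\gamma,y}\ \tfrac12\|w\|^2+\tfrac{\nu}{2}\|y\|^2\quad\text{subject to}\quad D(Aw-\gamma e)+y\ge e .
$$

All norms are Euclidean or induced by the Euclidean norm, and $|\cdot|$ is also used for length in $\mathbb R^2$. Put

$$
Q:=\tfrac1\nu I+DAA^TD,\qquad \ell:=De .
$$

The dual problem minimizes $\frac12x^TQx-e^Tx$ subject to $\ell^Tx=0$ and $x\ge0$. With $z=(x,\gamma)\in\mathbb R^{m+1}$ and $F(z):=Qx-\gamma\ell-e$, its optimality conditions are

$$
0\le F(z)\ \perp\ x\ge0,\qquad \ell^Tx=0. \tag{1}
$$

This is problem (6) of [6]. The following assumption is in force throughout.

**Assumption.** *The matrix $Q$ is symmetric positive definite, and $\ell\in\{-1,1\}^m$ has entries of both signs.*

It holds whenever $\nu>0$ and both classes are nonempty, which are the hypotheses of [6]. Each half of the assumption gives one part of the next proposition.

**Proposition 1.**

*a. Let $\xi\in\mathbb R^m$, $\eta\in\mathbb R$ and $\omega=Q\xi-\eta\ell$. If $\ell^T\xi=0$ and $\xi_i\omega_i\le0$ for all $i$, then $\xi=0$.*

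*b. There is a constant $c\ge0$ such that every $z=(x,\gamma)$ has an index $j$ with $F_j(z)<c|x_j|$.*

*Proof.* Part (a) follows from $\xi^TQ\xi=\xi^T\omega\le0$.

For part (b), let $q_i$ be the reciprocal of the size of the class containing observation $i$. Then $q>0$ and $\ell^Tq=0$. With $c:=\max_i|(Qq)_i|/q_i$,

$$
\sum_i q_iF_i(z)=(Qq)^Tx-q^Te<\sum_i q_i\,c|x_i| ,
$$

so the strict inequality holds for at least one term. □

Existence of a solution will come out of the convergence proof. Uniqueness, which is also proved in [6, Theorem 1], follows at once.

**Proposition 2.** *Problem (1) has at most one solution.*

*Proof.* If $z$ and $z'$ are solutions, then

$$
(x_i-x_i')(F_i(z)-F_i(z'))=-x_iF_i(z')-x_i'F_i(z)\le0
$$

for all $i$, so $x=x'$ by Proposition 1(a). The index $j$ of Proposition 1(b) satisfies $0\le F_j(z)<c|x_j|$, whence $x_j>0$. Thus $F_j(z)=F_j(z')=0$, which gives $\gamma=\gamma'$. □

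## 3. Algorithm

The method is stated first. The reformulation and its Taylor estimates come next, followed by the uniform bound and the convergence theorem.

### 3.1. Basic semismooth method

The method seeks a zero of a Lipschitz map $\Phi$ whose merit function $\Psi:=\frac12\|\Phi\|^2$ is differentiable. At each point $z$ it draws a matrix from a prescribed set $\mathcal H(z)$.

**Algorithm 1** ([4]; [6, Algorithm 2]). *Choose $z^0$, $\rho>0$, $p>2$ and $\sigma\in(0,\frac12)$. For $k=0,1,\dots$, perform the following steps.*

1. *If $\Psi(z^k)=0$, stop.*
2. *Choose $H^k\in\mathcal H(z^k)$ and solve $H^kd^k=-\Phi(z^k)$. If there is no solution, or if the test*
$$
\nabla\Psi(z^k)^Td^k<-\rho\|d^k\|^p \tag{2}
$$
*fails, take $d^k=-\nabla\Psi(z^k)$ instead.*
3. *Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which*
$$
\Psi(z^k+td^k)\le\Psi(z^k)+\sigma t\,\nabla\Psi(z^k)^Td^k. \tag{3}
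$$
4. *Set $z^{k+1}=z^k+t_kd^k$.*

In [6], $H^k$ is taken from the B-subdifferential $\partial_B\Phi(z^k)$. This is the set of limits of Jacobians of $\Phi$ along sequences of points of differentiability tending to $z^k$. The set $\mathcal H(z^k)$ defined below contains it, so every run of the algorithm in [6] is covered.

### 3.2. Fischer-Burmeister function

For $u=(a,b)\in\mathbb R^2$, let $\phi(u):=a+b-|u|$. Squaring shows that $\phi(u)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. Hence the solutions of (1) are the zeros of

$$
\Phi(z):=\bigl(\phi(u_1(z)),\dots,\phi(u_m(z)),\ \ell^Tx\bigr),\qquad u_i(z):=(x_i,F_i(z)).
$$

For an increment $h=(\xi,\eta)$, write $\omega:=Q\xi-\eta\ell$, so that $u_i(z+h)-u_i(z)=(\xi_i,\omega_i)$. Fix $\lambda\ge1$ such that

$$
\|\xi\|^2+\|\omega\|^2+(\ell^T\xi)^2\le\lambda^2\|h\|^2\quad\text{for all }h .
$$

Since $|\phi(u')-\phi(u)|\le3|u'-u|$, we have $|\phi(u)|\le3|u|$, and $\Phi$ is Lipschitz with constant $3\lambda$.

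Given a tuple $v=(v_1,\dots,v_m)$ of points $v_i=(\alpha_i,\beta_i)$ in the closed unit disk, define the matrix $H(v)$ by

$$
(H(v)h)_i=(1-\alpha_i)\xi_i+(1-\beta_i)\omega_i\quad(i\le m),\qquad (H(v)h)_{m+1}=\ell^T\xi .
$$

Let $\mathcal H(z)$ consist of the matrices $H(v)$ for which

$$
|v_i|\le1\quad\text{and}\quad v_i^Tu_i(z)=|u_i(z)|\qquad(i=1,\dots,m). \tag{4}
$$

Thus $v_i=u_i(z)/|u_i(z)|$ if $u_i(z)\ne0$, and $v_i$ is any point of the disk otherwise. This is the usual overestimate of the B-subdifferential [4].

The inclusion is easily checked. If $u_i(z)=0$, then changing $x_i$ by $t$ makes $|u_i|$ a positive multiple of $|t|$, so $\Phi$ is not differentiable at $z$. If every $u_i(z)$ is nonzero, which is true on a dense set, the chain rule gives $\Phi'(z)=H(v)$ with $v$ as in (4). The tuples $v$ range over a compact set, and (4) is preserved under limits in $(z,v)$. Therefore $\emptyset\ne\partial_B\Phi(z)\subseteq\mathcal H(z)$ for all $z$.

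**Proposition 3.** *Let $z'=z+h$, $H\in\mathcal H(z)$ and $r:=\Phi(z)+Hh-\Phi(z')$.*

*a. With $L:=6\lambda^2$,*
$$
|\Psi(z')-\Psi(z)-\Phi(z)^THh|\le L\|h\|^2 .
$$
*In particular, $\Psi$ is differentiable and $\nabla\Psi(z)=H^T\Phi(z)$.*

*b. If $z'$ is fixed and $z\to z'$, then $\|r\|=O(\|h\|^2)$, uniformly in the choice of $H$.*

*Proof.* Write $H=H(v)$ with $v$ as in (4), and abbreviate $u_i=u_i(z)$ and $u_i'=u_i(z')$. The linear terms in $r$ cancel, leaving $r_{m+1}=0$ and

$$
r_i=|u_i'|-v_i^Tu_i'\ge0\qquad(i\le m).
$$

Since $|u_i|v_i=u_i$,

$$
2|u_i|\,r_i=2|u_i||u_i'|-2u_i^Tu_i'\le|u_i'-u_i|^2. \tag{5}
$$

For part (a), expanding the square gives

$$
\Psi(z')-\Psi(z)-\Phi(z)^THh=\tfrac12\|\Phi(z')-\Phi(z)\|^2-\Phi(z)^Tr .
$$

The first term on the right is at most $\frac92\lambda^2\|h\|^2$. By (5), $|\Phi(z)^Tr|\le\sum_i3|u_i|r_i\le\frac32\lambda^2\|h\|^2$.

For part (b), note that $r_i=0$ if $u_i'=0$. Otherwise $2|u_i|\ge|u_i'|$ for $z$ near $z'$, and (5) gives $r_i\le\lambda^2\|h\|^2/|u_i'|$. □

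### 3.3. Support vector machine specialization

The last column of $H(v)$ vanishes when every $v_i$ equals $(0,1)$. Proposition 1(b) keeps the tuples that actually occur at a fixed distance from this one, and there is no other source of singularity.

**Proposition 4.** *There is a constant $K\ge1$ such that, for all $z$, every $H\in\mathcal H(z)$ is invertible and satisfies $\|H\|\le K$ and $\|H^{-1}\|\le K$.*

*Proof.* Let $V$ be the compact set of tuples $v$ in the unit disk such that $\beta_j\le c|\alpha_j|$ for at least one $j$. If $v$ satisfies (4) at $z$, then $v\in V$. Indeed, the index $j$ from Proposition 1(b) has $u_j(z)\ne0$, and $v_j$ is a positive multiple of $(x_j,F_j(z))$. By compactness and the continuity of inversion, it suffices to show that $H(v)$ is nonsingular for every $v\in V$.

Suppose that $H(v)h=0$. In each equation

$$
(1-\alpha_i)\xi_i+(1-\beta_i)\omega_i=0
$$

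the coefficients are nonnegative and not both zero, so $\xi_i\omega_i\le0$. Also $\ell^T\xi=0$, and Proposition 1(a) gives $\xi=0$. The equations now read $(1-\beta_i)\ell_i\eta=0$. Choose $j$ with $\beta_j\le c|\alpha_j|$. Then $v_j\ne(0,1)$, so $\beta_j<1$ and $\eta=0$. □

The main result can now be proved. Part (b) is the theorem of Ferris and Munson.

**Theorem 1.** *Let $Q$ be symmetric positive definite and let $\ell\in\{-1,1\}^m$ have entries of both signs. Then (1) has a unique solution $z^*$. For every starting point, all $\rho>0$, $p>2$ and $\sigma\in(0,\frac12)$, and all choices $H^k\in\mathcal H(z^k)$, Algorithm 1 is well defined and has the following properties.*

*a. There are constants $\theta\in(0,1)$ and $C$, depending only on $Q$, $\ell$ and $\sigma$, such that at every iteration*
$$
\|\Phi(z^{k+1})\|\le\theta\|\Phi(z^k)\|,\qquad \|z^k-z^*\|\le C\|\Phi(z^k)\| .
$$

*b. Either the algorithm stops at $z^*$, or $z^k\to z^*$. In the latter case the full Newton step is taken for all large $k$, and $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.*

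*Proof.* Put $\varepsilon_k:=\|\Phi(z^k)\|$ and $\Delta_k:=-\nabla\Psi(z^k)^Td^k$. By Proposition 3(a), $\Delta_k=\varepsilon_k^2$ for the Newton direction, and $\Delta_k=\|(H^k)^T\Phi(z^k)\|^2$ for the gradient direction. In either case Proposition 4 gives

$$
\|d^k\|\le K\varepsilon_k,\qquad \Delta_k\ge\varepsilon_k^2/K^2 .
$$

Hence $\|d^k\|^2\le K^4\Delta_k$, and Proposition 3(a) yields

$$
\Psi(z^k+td^k)\le\Psi(z^k)-t\Delta_k\,(1-tLK^4).
$$

Since $\sigma<\frac12$, the test (3) holds whenever $0<t\le1/(2LK^4)$. The linesearch therefore ends with $t_k\ge1/(4LK^4)$, and (3) gives

$$
\varepsilon_{k+1}^2\le\varepsilon_k^2-2\sigma t_k\Delta_k\le\theta^2\varepsilon_k^2,\qquad \theta:=\Bigl(1-\frac{\sigma}{2LK^6}\Bigr)^{1/2}.
$$

It follows that the steps from iteration $k$ onward have total length at most $C\varepsilon_k$, where $C:=K/(1-\theta)$. So the iterates stop at, or converge to, a point $z^*$ with $\Phi(z^*)=0$ and $\|z^k-z^*\|\le C\varepsilon_k$. This point solves (1), and it is the only solution by Proposition 2. Part (a) is proved.

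Now suppose that the algorithm does not stop. Because $p>2$ and $\varepsilon_k\to0$, we have $\rho(K\varepsilon_k)^p<\varepsilon_k^2$ for large $k$. The Newton direction then passes (2) and is used as $d^k$. Apply Proposition 3(b) with $z=z^k$ and $z'=z^*$. The remainder is

$$
r=\Phi(z^k)+H^k(z^*-z^k)=-H^k(z^k+d^k-z^*),
$$

and therefore

$$
\|z^k+d^k-z^*\|\le K\|r\|=O(\|z^k-z^*\|^2). \tag{6}
$$

By the Lipschitz continuity of $\Phi$ and part (a), $\|\Phi(z^k+d^k)\|=O(\varepsilon_k^2)$. For $t=1$, the test (3) reads

$$
\|\Phi(z^k+d^k)\|^2\le(1-2\sigma)\varepsilon_k^2 ,
$$

so it holds for large $k$. Then $z^{k+1}=z^k+d^k$, and (6) is the asserted rate. □

The new argument is also shorter for a reader who takes the general theory quoted in [6] for granted. That theory requires nonsingular Newton matrices and bounded level sets. Proposition 4 gives the first directly. It also gives the second, because (4) implies

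$$
H(v)z=\Phi(z)+(1-\beta_1,\dots,1-\beta_m,0),
$$

and hence $\|z\|\le K(\|\Phi(z)\|+2\sqrt m)$.

## 4. Consequences for the implementation

At an index where $u_i(z)=0$, the code described in [6] sets both coefficients $1-\alpha_i$ and $1-\beta_i$ equal to $\frac12$. The authors point out that the resulting matrix may lie outside the B-subdifferential. This choice is $v_i=(\frac12,\frac12)$, which satisfies (4), so Theorem 1 covers it. The theorem concerns exact arithmetic and the monotone rule (3). The nonmonotone linesearch and the zero tolerance of that code are not analyzed here.

The low-rank structure of $AA^T$ was not used. Theorem 1 therefore remains valid when $AA^T$ is replaced by any symmetric positive semidefinite kernel matrix, or by a factored approximation $GG^T$.

Finally, since any point may serve as $z^0$, part (a) gives the global error bound $\|z-z^*\|\le C\|\Phi(z)\|$. It also shows that a run started, or restarted, with residual $\varepsilon_0$ reaches a tolerance $\varepsilon\in(0,\varepsilon_0)$ in at most

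$$
\bigl\lceil\log(\varepsilon_0/\varepsilon)/\log(1/\theta)\bigr\rceil
$$

iterations. The constant $K$ was obtained by compactness, and no claim is made about how $\theta$ and $C$ vary with the number of observations.

## 5. Conclusions

The convergence theorem of Ferris and Munson has been proved under its original hypotheses from two elementary facts. A weighted sum that cancels the multiplier confines the Newton matrices to a compact set of nonsingular matrices. Inequality (5) supplies both the descent estimate and the quadratic error estimate. Together they give existence of the solution, geometric decrease of the residual from any starting point, and Q-quadratic convergence of the iterates.
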